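\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}

\title{The dimension of revealed information in linear signaling equilibria of dynamic LQG games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player dynamic linear quadratic Gaussian (LQG) games with private Markov types and public actions. We ask how many dimensions of her $n$-dimensional type a player can reveal in a linear structured equilibrium with unique best responses. Suppose the actions enter the dynamics, or multiply her type in her cost, through at most $r$ linear combinations. Then the dimensions $k_1,\dots,k_T$ revealed over $T$ stages satisfy $k_t\le (T-t+1)r$ and $k_t+k_s\le n+(s-t+1)r$ for $t<s$. If the data may vary with time, every sequence in $\{0,\dots,n\}$ that satisfies these inequalities occurs in some game. In steady state, for $1\le r\le n$, the largest possible dimension is $\min(n,\lfloor n/2\rfloor+r)$. For stable uncontrolled types with a fixed payoff-coupling subspace and almost every noise covariance, the bound falls to $\sqrt{2rn}+O(r)$, whatever the costs. This bound is sharp up to the $O(r)$ term.
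\end{abstract}

\section{Introduction}

In a dynamic game with asymmetric information, an action is both a control input and a message about its author's private state. For LQG games, the authors of~\cite{GNLB} constructed equilibria in models where public beliefs do not depend on strategies. Vasal and Anastasopoulos~\cite{VA} allowed this dependence. They gave a backward-forward recursion for perfect Bayesian equilibria (PBE) in which a player's action is $L_tx_t$ plus a linear function of the public estimates. The approach was extended to dependent types in~\cite{HA}.

Actions are observed without noise, so $\rank L_t$ is the number of dimensions of the type that become public at stage $t$. A numerical example in~\cite{VA}, with two-dimensional types and actions, shows that this rank is not determined by the sizes of the matrices. A player with dynamics $\mathrm{diag}(0.9,0.8)$ reveals her whole type in steady state, while a player with dynamics $0.9I$ reveals one dimension. This raises the question of which ranks can occur at all. The example suggests that observability is what matters, and hence that a player with enough actions could keep revealing an observable type of any dimension. We show that she cannot.

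The earlier results that we know on the dimension of revealed information concern commitment or a single stage. With commitment, a Gaussian sender discloses certain eigenspaces of a payoff matrix~\cite{Ta,MVL}, and multistage versions are treated in~\cite{SAB}. Without commitment, linear equilibria of multidimensional cheap talk are studied in~\cite{SYG,KGY}. The closest result is that of Lipnowski and Ravid~\cite{LR}. They characterize the subspaces that can be communicated in a static quadratic game, and there every dimension is possible. In the dynamic game the incentive to report truthfully comes from the continuation equilibrium, and we show that this restricts the dimension.

We use several known ideas. The symmetry condition in Lemma~\ref{lem:nec} is a linear form of Rochet's implementability condition~\cite{Ro}, and its static version underlies~\cite{LR}. The recursion beside it is a dynamic envelope formula, as in~\cite{PST}. That such symmetry conditions can fail generically is known in mechanism design~\cite{JM}. Lemma~\ref{lem:suf} solves an inverse game problem, in the spirit of~\cite{HZZ}, by means of actions that burn money~\cite{AB}.

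Let $r$ be the coupling rank defined in Section~\ref{sec:model}. Items (a)--(c) below concern the linear equilibria of~\cite{VA}, under the second-order condition imposed there.
\begin{itemize}
\item[(a)] We determine all sequences of ranks that occur in finite horizon games with time-varying data (Theorem~\ref{thm:finite}). In particular, a player who reveals $k$ dimensions at one stage must conceal at least $k-2r$ at the next.
\item[(b)] The largest steady state rank is $\min(n,\lfloor n/2\rfloor+r)$. For stable uncontrolled types, full revelation is possible for some costs exactly when the type is observable in two steps (Theorem~\ref{thm:steady}).
\item[(c)] For stable dynamics and almost every noise covariance, the steady state rank is $O(\sqrt{rn})$ for all costs. For uncontrolled types and a fixed coupling subspace, the sharp bound is $\sqrt{2rn}+O(r)$ (Theorem~\ref{thm:generic}).
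\item[(d)] One obstruction extends to nonlinear and mixed strategies. Suppose the type is uncontrolled, the informed player's cost is positive definite, and an uninformed opponent plays the public estimate. If $\rank A_t>2r$, no structured PBE with finite cost is fully revealing at both $t$ and $t+1$ (Theorem~\ref{thm:nonlinear}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:prelim} describe the game and its equilibria. Section~\ref{sec:results} proves (a)--(c). Section~\ref{sec:disc} proves (d) and returns to the example of~\cite{VA}. The lemmas are proved in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. The pseudo-inverse of $X$ is $X^{\#}$. A matrix is stable if its spectral radius is less than one. For a subspace $\cC$, the relation $X\equiv Y \pmod{\cC}$ means $\ran(X-Y)\subseteq\cC$.

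\section{Model}\label{sec:model}

At each stage $t\in[T]$, player $i\in\{1,2\}$ privately observes her type $x^i_t\in\R^{n_i}$. The players then simultaneously choose actions $u^i_t\in\R^{m_i}$, and $u_t=(u^1_t,u^2_t)$ becomes public. Types follow
\[
x^i_{t+1}=A^i_tx^i_t+B^i_tu_t+w^i_t .
\]
The variables $x^i_1\sim\cN(0,\Sigma^i_1)$ and $w^i_t\sim\cN(0,Q^i_t)$ are independent and have positive definite covariances. Player $i$ minimizes $\E\sum_tR^i_t(x_t,u_t)$, where $R^i_t$ is a quadratic form. The model of~\cite{VA} is the case where $R^i_t$ and $Q^i_t$ do not depend on $t$. The game is \emph{uncontrolled} if all $B^i_t$ vanish.

We follow player~1 and omit her index from $n_1$ and from her matrices, except from $B^1_t$. Let $2x_t^{1\top}C_tu_t$ be the part of $R^1_t$ in which her own type multiplies an action. The \emph{coupling rank} of the game is
\[
\max_t\ \rank\begin{bmatrix}C_t\\ B^1_t\\ B^2_t\end{bmatrix}.
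\]
For example, a firm may have a large vector of private news about its future costs, of which only today's marginal cost enters today's profit. If types are uncontrolled, its coupling rank is at most one, however many actions it has. We place no restriction on $m_1$, $m_2$ or $n_2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear strategies and beliefs}
Let the public belief on $x^i_t$ be $\cN(\hx^i_t,\Sigma^i_t)$, and consider strategies $u^i_t=L^i_tx^i_t+M^i_t\hx_t$. As in~\cite{VA}, the estimates are updated after all actions, on or off the path, by
\begin{equation}\label{eq:mean}
y^i_t=\hx^i_t+G^i_t(u^i_t-L^i_t\hx^i_t-M^i_t\hx_t),\qquad
\hx^i_{t+1}=A^i_ty^i_t+B^i_tu_t,
\end{equation}
where $G^i_t=\Sigma^i_tL_t^{i\top}(L^i_t\Sigma^i_tL_t^{i\top})^{\#}$.

The \emph{revealed subspace} of player~1 is $\cL_t=\ran L_t^\top$, and we put $k_t=\dim\cL_t$. The matrix $\Pi_t=G_tL_t$ is the projection with range $\Sigma_t\cL_t$ and kernel $\cL_t^\perp$. The covariance follows
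\begin{equation}\label{eq:cov}
\Sigma_{t+1}=\tA_t\Sigma_t\tA_t^\top+Q_t,\qquad \tA_t:=A_t(I-\Pi_t).
\end{equation}
Thus $\Pi_t$ and $\Sigma_t$ depend on the strategies only through the revealed subspaces.

\subsection{Solution concept}
Let $V^i_t(x^i_t,\hx_t)$ be player $i$'s expected cost-to-go under the profile. It is a quadratic form plus a constant, and $V^i_{T+1}=0$. Let $J^i_t(u^i_t,x^i_t,\hx_t)$ be the expectation of $R^i_t+V^i_{t+1}$ when she plays $u^i_t$ and her opponent follows the profile.

The profile is a \emph{linear equilibrium} if, for all $i,t,x^i_t,\hx_t$, the prescribed action is the unique minimizer of $J^i_t$. Uniqueness means that the Hessian of $J^i_t$ in $u^i_t$ is positive definite. These are the structured PBE constructed in~\cite[Theorems 1 and 2]{VA}, where the same Hessian condition is assumed.

For time-invariant data, a \emph{steady state} is a time-invariant solution $(L^i,M^i,\Sigma^i,V^i)_{i=1,2}$ of the same conditions, with the initial and terminal conditions dropped and the additive constants in $V^i$ ignored. This is the algebraic system of~\cite[Section V-B]{VA} together with the Hessian condition.

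\section{Revealed information in the dynamic LQG game}\label{sec:results}

We first reduce the question to two congruences from which the costs have disappeared. They are
\begin{equation}\label{eq:key}
D_t\equiv K_t\Pi_t,\qquad N_t\equiv K_t(I-\Pi_t)\pmod{\cC_t},
\qquad\text{where } K_t:=A_t^\top N_{t+1}A_t .
\end{equation}
A \emph{solution} of~\eqref{eq:key} consists of $n\times n$ matrices $N_t$ with $N_{T+1}=0$, and symmetric matrices $D_t\succeq0$ with $\ran D_t=\cL_t$. In steady state we drop the time indices and the terminal condition.

\begin{lemma}\label{lem:nec}
Every linear equilibrium or steady state of a game with coupling rank at most $r$ gives a solution of~\eqref{eq:key}, for some subspaces $\cC_t$ of dimension at most $r$. If the game is uncontrolled, one can take $\cC_t=\ran C_t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}

\begin{lemma}\label{lem:suf}
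Let $A_t$, $Q_t$, $\Sigma_1$ and subspaces $\cL_t,\cC_t$ be such that~\eqref{eq:key} has a solution. Then some uncontrolled game with these data, positive definite costs and $\ran C_t\subseteq\cC_t$ has a linear equilibrium with revealed subspaces $\cL_t$. The same holds for steady states if $A$ is stable and $\Sigma\succ0$ is a fixed point of~\eqref{eq:cov}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:suf}.\end{proof}

In Lemma~\ref{lem:nec}, $N_t$ is the coefficient with which the true type multiplies its public estimate in the value function. It makes different types prefer different reputations, and the first congruence says that revealing more than $r$ dimensions requires such differences. The second says that, up to rank $r$, they are carried by the part of the estimate that the current action does not overwrite.

\subsection{Finite horizon}

\begin{theorem}\label{thm:finite}
Every linear equilibrium of a game with coupling rank at most $r$ satisfies
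\begin{equation}\label{eq:ineq}
k_t\le(T-t+1)r\quad(t\le T),\qquad k_t+k_s\le n+(s-t+1)r\quad(t<s\le T).
\end{equation}
Conversely, let $k_1,\dots,k_T\in\{0,\dots,n\}$ satisfy~\eqref{eq:ineq}. Then these are the ranks of a linear equilibrium of some uncontrolled game with time-varying data, positive definite costs and coupling rank at most $r$.
\end{theorem}

\begin{proof}
Put $\rho_t=\rank N_t$. By~\eqref{eq:key},
\begin{equation}\label{eq:rho}
k_t\le r+\rho_{t+1},\qquad \rho_t\le r+\min(\rho_{t+1},\,n-k_t).
\end{equation}
Hence $k_t\le(s-t)r+\rho_s$ for all $s>t$. Now $\rho_{T+1}=0$ and $\rho_s\le r+n-k_s$ give~\eqref{eq:ineq}.

For the converse, let $\tau_1=0$ and $\tau_{t+1}=(\max(\tau_t,k_t)-r)^+$. Then $\tau_s=\max_{t<s}(k_t-(s-t)r)^+$ for $s\ge2$. So $\tau_s\le n$, and~\eqref{eq:ineq} gives
\[
\tau_{T+1}=0,\qquad \tau_t+k_t\le n+r .
\]
For $0\le\tau\le n$, put $j(\tau)=\min(\tau,n-\tau)$ and
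\[
N^{(\tau)}=\sum_{a\le\tau}e_ae_{\sigma_\tau(a)}^\top,\qquad
\sigma_\tau(a)=\begin{cases}\tau+a,&a\le j(\tau),\\ a,&j(\tau)<a\le\tau.\end{cases}
\]
We will solve~\eqref{eq:key} with $N_t=N^{(\tau_t)}$. Fix $t$, and write $\tau=\tau_t$, $\tau'=\tau_{t+1}$, $k=k_t$, $j=j(\tau)$, $\sigma=\sigma_\tau$ and $b=(\tau-r)^+$.

\emph{(a) Revealed coordinates.} The set $\cH=\sigma([b])$ has $b\le n-k$ elements. The set $[\tau]\setminus\cH$ has $\tau$ elements if $b\le j$. If $b>j$, then $j=n-\tau$, and it has $r+n-\tau\ge k$ elements. So we can choose $\cI\subseteq[n]\setminus\cH$ with $|\cI|=k$ and $|\cI\cap[\tau]|=\min(k,\tau)$. Let $\cL_t$ be the span of $\{e_a:a\in\cI\}$, and let $D_t=\Pi_t$ be the orthogonal projection onto it.

\emph{(b) Coupled coordinates.} The set $\cU=\cI\cup[\tau]$ has $\max(k,\tau)$ elements. Choose $\cO$ with
\[
[\tau]\setminus[b]\ \subseteq\ \cO\ \subseteq\ \cU\setminus[b],\qquad |\cO|=\min(r,|\cU|),
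\]
and let $\cC_t$ be the span of $\{e_a:a\in\cO\}$. Then $|\cU\setminus\cO|=\tau'$. Define
\[
K=\sum_{a\in\cU\setminus\cO}e_ag_a^\top,\qquad
g_a=\mathbf 1_{\{a\in\cI\}}e_a+\mathbf 1_{\{a\le b\}}e_{\sigma(a)} .
\]
Since $\cI$ and $\cH$ are disjoint,
\[
K\Pi_t=\sum_{a\in\cI\setminus\cO}e_ae_a^\top\equiv D_t,\qquad
K(I-\Pi_t)=\sum_{a\le b}e_ae_{\sigma(a)}^\top\equiv N^{(\tau)}\pmod{\cC_t}.
\]

\emph{(c) Dynamics.} For $a\in\cU\setminus\cO$ we have $g_a=e_a$ unless $a\le\min(b,j)$. For these exceptional indices, the values $\sigma(a)$ are distinct and lie outside $\cU$. Therefore $\min(b,j)\le\min(\tau',n-|\cU|)\le j(\tau')$. List $\cU\setminus\cO$ as $a_1<\dots<a_{\tau'}$ and set
\[
A_t^\top e_c=e_{a_c}\quad(c\le\tau'),\qquad A_t^\top e_{\tau'+c}=g_{a_c}\quad(c\le j(\tau')),
\]
with $A_t^\top$ zero on the other basis vectors. Since $g_{a_c}=e_{a_c}$ for $c>j(\tau')$, we get $A_t^\top N^{(\tau')}A_t=K$.

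\emph{(d) Covariances.} Take $\Sigma_t=s_tI$, with $s_t>0$ growing so fast that $Q_t:=s_{t+1}I-s_t\tA_t\tA_t^\top\succ0$. Then~\eqref{eq:cov} holds, and the projection defined by $\Sigma_t$ and $\cL_t$ is the orthogonal one used above. Lemma~\ref{lem:suf} completes the proof.
\end{proof}

In particular, the average of the $k_t$ is at most $n/2+r$, and two fully revealing stages are at least $n/r-1$ stages apart.

\subsection{Steady state}

\begin{theorem}\label{thm:steady}
\begin{itemize}
\item[(a)] Let $1\le r\le n$. Every steady state of a game with coupling rank at most $r$ has
\[
k\le\min(n,\lfloor n/2\rfloor+r).
\]
Every such $k\ge0$ occurs in an uncontrolled game with stable $A$, positive definite costs and coupling rank at most $r$.
\item[(b)] Fix a stable $A$, a covariance $Q\succ0$ and a subspace $\cC$. Some uncontrolled game with these data and $\ran C\subseteq\cC$ has a steady state with $k=n$ if and only if $\cC+A^\top\cC=\R^n$.
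\end{itemize}
\end{theorem}

\begin{proof}
(a) The bound follows from~\eqref{eq:rho}, which gives $k\le 2r+n-k$.

For the examples we take $\Sigma=I$ and form direct sums of blocks. For $d\ge2$, let $f_0,\dots,f_{d-1},g_1,\dots,g_{d-2}$ be an orthonormal basis of $\R^{2d-2}$. Put $g_0=f_{d-1}$ and $g_{d-1}=0$, and define
\[
A^\top f_{i-1}=\alpha f_i,\qquad A^\top g_{i-1}=\alpha(f_i+g_i)\qquad(1\le i\le d-1),
\]
where $\alpha>0$ is so small that $\|A\|<1$. Let $\cL$ be the span of the $f_i$ and $\cC$ the span of $f_0$. Set
\[
N=\sum_{i=0}^{d-2}\alpha^{2i}f_ig_i^\top,\qquad D=\sum_{i=0}^{d-1}\alpha^{2i}f_if_i^\top .
\]
Then $K=\sum_{i=1}^{d-1}\alpha^{2i}f_i(f_i+g_i)^\top$. So $K\Pi=D-f_0f_0^\top$ and $K(I-\Pi)=N-f_0g_0^\top$, which is~\eqref{eq:key}. Also $Q:=I-\tA\tA^\top\succ0$. This block reveals $d$ dimensions and has $\dim\cC=1$. For $d=1$, use the block $\cL=\cC=\R$ with $A=N=0$ and $D=1$.

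If $k\le2r$, take at most $r$ blocks with $d\in\{1,2\}$ and $\sum d=k$. They occupy $k\le n$ coordinates. If $k>2r$, take $r$ blocks with $d\ge2$ and $\sum d=k$. They occupy $2k-2r\le n$ coordinates. On the remaining coordinates put $A=N=D=0$, and apply Lemma~\ref{lem:suf}.

(b) If $\Pi=I$, then~\eqref{eq:key} gives $\ran N\subseteq\cC$, and hence $\R^n=\ran D\subseteq\cC+A^\top\cC$. Conversely, let $N$ be the orthogonal projection onto $\cC$. Then $D=N+A^\top NA\succ0$, and $(N,D)$ solves~\eqref{eq:key} with $\Pi=I$ and $\Sigma=Q$.
\end{proof}

In these blocks, $f_i^\top x$ is proportional to a forecast of the payoff-relevant variable $i$ stages ahead. The public estimate of the concealed coordinate $g_i^\top x$ adds up the player's earlier reports about that date, and she is scored on them when it arrives. The concealed half of the type serves as the public memory that keeps her reports honest.

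\subsection{Steady state with generic noise}

The examples above use a noise covariance fitted to the dynamics. We now show that such fitting is unavoidable when $n/r$ is large.

Fix a stable $A$ and a subspace $\cC$ of dimension $r$. Consider triples $(N,D,\Sigma)$ with $\Sigma\succ0$ and $D\succeq0$ of rank $k$, and define $\Pi$ from $\Sigma$ and $\cL=\ran D$. Let $\cE_k$ be the set of triples that satisfy~\eqref{eq:key} and
\begin{equation}\label{eq:Q}
Q:=\Sigma-\tA\Sigma\tA^\top\succ0 .
\end{equation}
This set is semialgebraic. We use the following standard facts~\cite{BCR}. If all nonempty fibers of a semialgebraic map $f$ on $X$ have dimension at most $d$, then $\dim X\le\dim f(X)+d$. If they all have dimension at least $d$, the reverse inequality holds. A semialgebraic set of positive dimension contains a nonconstant $C^1$ arc, and one of less than full dimension has measure zero.

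\begin{lemma}\label{lem:dim}
For $k>r$, we have $\dim\cE_k\le\binom{n+1}2+r(n+r)-\binom{k-r}2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dim}.\end{proof}

\begin{theorem}\label{thm:generic}
Let $1\le r\le n$.
\begin{itemize}
\item[(a)] Fix a stable $A$ and an $r$-dimensional subspace $\cC$. For almost every $Q\succ0$, every steady state of every uncontrolled game with data $A,Q$ and $\ran C\subseteq\cC$ has
\[
k<\sqrt{2rn}+3r .
\]
\item[(b)] There are a stable $A$, an $r$-dimensional $\cC$ and a nonempty open set of covariances with the following property. For each $Q$ in this set, some game as in (a), with positive definite costs, has a steady state with
\[
k>\sqrt{2rn}-2r .
\]
\item[(c)] Fix a stable $A$. For almost every $Q\succ0$, every steady state of every game with data $A,Q$ and coupling rank at most $r$, controlled or not, has $k<2\sqrt{rn}+2r$.
\end{itemize}
\end{theorem}

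\begin{proof}
(a) We may assume $k>r$. By Lemma~\ref{lem:nec}, every $Q$ that admits rank $k$ lies in the image of $\cE_k$ under~\eqref{eq:Q}. Multiplying $(N,D)$ by a positive scalar preserves $\cE_k$ and $Q$, so this image has dimension at most $\dim\cE_k-1$. By Lemma~\ref{lem:dim}, it has measure zero unless $\binom{k-r}2<r(n+r)$. That inequality gives
\[
k-r-1<\sqrt{2r(n+r)}\le\sqrt{2rn}+r .
\]

(c) Repeat the argument with $\cC$ ranging over all $r$-dimensional subspaces. This adds $r(n-r)$ to the dimension, and the inequality becomes $\binom{k-r}2<2rn$.

(b) Let $d$ be the largest integer with $r\binom{d+1}2\le n$. Then $d\ge1$ and $r(d+\frac32)>\sqrt{2rn}$, so it suffices to achieve $k=rd$.

For $i,l\ge0$ with $i+l\le d-1$, let $Z_{i,l}$ be $n\times r$ matrices formed from disjoint groups of columns of $I$. Put $Z_{i,l}=0$ for all other indices. On these groups define
\[
AZ_{i,0}=Z_{i-1,0}+Z_{i-1,1},\qquad AZ_{i,l}=Z_{i-1,l+1}\quad(l\ge1),
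\]
and let $A$ vanish on the unused coordinates. Then $A$ is nilpotent, and $A^\top Z_{i,0}=Z_{i+1,0}$ for $i\ge0$. Take $\cC=\ran Z_{0,0}$ and $\cL=\sum_i\ran Z_{i,0}$, so that $\dim\cL=rd$.

Let $\Sigma^0$ be diagonal, with entries $\max(1,l)$ on group $(i,l)$ and $1$ elsewhere. At $\Sigma^0$ the projection $\Pi$ is orthogonal, and~\eqref{eq:Q} gives $Q=I$. With $\cL$ fixed, the map $\Sigma\mapsto Q$ has derivative $\dot\Sigma\mapsto\dot\Sigma-\tA\dot\Sigma\tA^\top$. Indeed, the terms containing $\dot\Pi$ vanish because $\ran\dot\Pi^\top\subseteq\cL$ and $(I-\Pi)\Sigma\cL=0$. At $\Sigma^0$ the matrix $\tA$ is nilpotent, so this derivative is invertible. By the inverse function theorem and Lemma~\ref{lem:suf}, it is enough to solve~\eqref{eq:key} for every $\Sigma$ near $\Sigma^0$.

For an $r\times n$ matrix $E$ that vanishes on $\cL$, put $N=\sum_{i=0}^{d-1}Z_{i,0}E\tA^i$. Then $K=\sum_{i=1}^{d-1}Z_{i,0}E\tA^{i-1}A$. Hence $K(I-\Pi)=N-Z_{0,0}E$, which is the second congruence. Moreover,
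\[
K\Pi=\sum_{i=1}^{d-1}\sum_{j=0}^{d-1}Z_{i,0}D_{ij}Z_{j,0}^\top,
\qquad D_{ij}:=E\tA^{i-1}A\Pi Z_{j,0}.
\]
Let $\Delta_\Sigma(E)=(D_{ij})_{1\le i,j\le d-1}$, and suppose that it is symmetric and positive definite (an empty condition if $d=1$). Put $D_{0j}=D_{j0}^\top$ for $j\ge1$, and let $D_{00}$ be a large multiple of the identity. Then $D=\sum_{i,j\ge0}Z_{i,0}D_{ij}Z_{j,0}^\top$ is positive semidefinite, has range $\cL$, and satisfies the first congruence.

It remains to choose $E$. At $\Sigma^0$ we have $D_{ij}=EZ_{j-i,i}$ for $i,j\ge1$, so $\Delta_{\Sigma^0}$ maps onto the block upper triangular matrices. Thus $\Delta_{\Sigma^0}(E^0)=I$ for some $E^0$. It also follows that the linear map $\Phi_\Sigma(E)=\Delta_\Sigma(E)-\Delta_\Sigma(E)^\top$ is onto the skew-symmetric matrices at $\Sigma^0$, and hence near $\Sigma^0$. Take $E=E^0-\Phi_\Sigma^{\#}\Phi_\Sigma(E^0)$. Then $\Phi_\Sigma(E)=0$, and $E\to E^0$ as $\Sigma\to\Sigma^0$. So $\Delta_\Sigma(E)$ is symmetric and close to $I$.
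\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Nonlinear equilibria}

Consider an uncontrolled game in which player~2 has no type and plays the mean of the public belief $\pi_t$ on $x_t:=x^1_t$, as she does when her cost is the squared estimation error. In a \emph{structured PBE}, the law of $u^1_t$ is a measurable function of $(\pi_t,x_t)$. The belief $\pi_{t+1}$ is a measurable function of $(\pi_t,u^1_t)$ that obeys Bayes' rule on the path, and player~1's strategy is optimal after every history. Stage $t$ is \emph{fully revealing} if $x_t$ is almost surely a function of $u_{1:t}$.

\begin{theorem}\label{thm:nonlinear}
In this setting, suppose that player~1's costs are positive definite and that the coupling rank is at most $r$. If a structured PBE with finite expected cost is fully revealing at stages $t$ and $t+1$, then $\rank A_t\le2r$.
\end{theorem}

\begin{proof}
Write $\cC_s=\ran C_s$, and let $x^\top P_sx$ be the part of $R^1_s$ that involves only the type. Let $V_s(\pi,x)$ be the equilibrium cost-to-go, and put $\Psi_{j,s}=A_{j-1}\cdots A_s$, with $\Psi_{s,s}=I$. Type $x+\delta$ can imitate type $x$ from stage $s$ on, by subtracting $\Psi_{j,s}\delta$ from her state at each stage $j$. So whenever $V_s(\pi,x)<\infty$,
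\[
V_s(\pi,x+\delta)\le V_s(\pi,x)+2\delta^\top p_s(\pi,x)+\delta^\top\bar P_s\delta,
\]
where
\[
p_s(\pi,x)=\E\Big[\sum_{j\ge s}\Psi_{j,s}^\top(P_jx_j+C_ju_j)\,\Big|\,\pi,x\Big],
\qquad \bar P_s=\sum_{j\ge s}\Psi_{j,s}^\top P_j\Psi_{j,s}.
\]
Thus if $V_s(\pi,\cdot)$ is finite at one point, it is finite everywhere and differs from a quadratic by a concave function. It is then locally Lipschitz, with gradient $2p_s$ almost everywhere.

Condition on a public history $u_{1:t-1}$ outside a null set. Call $y\in\R^n$ \emph{good} if:
\begin{itemize}
\item[(i)] $V_t(\pi_t,y)<\infty$;
\item[(ii)] the action of type $y$ almost surely leads to the belief $\nu_y=\cN(A_ty,Q_t)$;
\item[(iii)] from $\nu_y$, the action of almost every type $z$ almost surely leads to $\cN(A_{t+1}z,Q_{t+1})$.
\end{itemize}
Both $\pi_t$ and $\nu_y$ have positive densities, so almost every $y$ is good.

Let $y,\tilde y$ be good. By (iii), for almost every $z$, play from stage $t+2$ on has the same law after $(\nu_y,z)$ as after $(\nu_{\tilde y},z)$. Hence $p_{t+1}(\nu_y,z)-p_{t+1}(\nu_{\tilde y},z)\in\cC_{t+1}$. Therefore $V_{t+1}(\nu_y,\cdot)-V_{t+1}(\nu_{\tilde y},\cdot)$ is invariant under translation by $\cC_{t+1}^\perp$.

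Let $W(x,y)$ be the cost to type $x$ of acting like the good type $y$ at stage $t$ and then returning to her strategy. It is finite. By the previous paragraph, $W(\cdot,y)-W(\cdot,\tilde y)$ is invariant under translation by $\cW=(\cC_t+A_t^\top\cC_{t+1})^\perp$. For good $x,y$ with $y-x\in\cW$, optimality gives
\[
0\le W(x,y)-W(x,x)=W(y,y)-W(y,x)\le0 .
\]
At the belief $\nu_y$, player~2 plays $A_ty$. So $W(x,x)=W(x,y)\ge c|A_ty|^2$ for a constant $c>0$. By Fubini's theorem, there is a good $x$ such that almost every point of $x+\cW$ is good. The bound then forces $A_t\cW=0$. Finally, $\cW$ has codimension at most $2r$.
\end{proof}

\subsection{The numerical example}

The second example of~\cite{VA} is uncontrolled. Reading its block $\mathbf 1$ as the all-ones matrix, each player has $r=1$, with $\cC$ spanned by $(1,1)^\top$.

For stable $A$, iterating the second congruence in~\eqref{eq:key} and then applying the first gives $\cL\subseteq\sum_{j\ge0}(A^\top)^j\cC$. For $A=0.9I$, every row of $L$ must therefore be proportional to $(1,1)$, as was found numerically. For $A=\mathrm{diag}(0.9,0.8)$ we have $\cC+A^\top\cC=\R^2$, so the condition of Theorem~\ref{thm:steady}(b) holds.

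That example lies exactly on the boundary $n=2r$. Take instead $A=\mathrm{diag}(0.9,0.8,0.7)$, with $\cC$ spanned by $(1,1,1)^\top$. The type is still observable, but $k\le2$ in every steady state, for any such costs and any number of actions.

\subsection{Scope}

The proof of Lemma~\ref{lem:nec} uses $G_t$ only through $G_tL_t=\Pi_t$. The upper bounds therefore hold for every update of the form~\eqref{eq:mean} that agrees with Bayes' rule on the path, and not only for the pseudo-inverse.

The converse statements choose the costs, and they do not assert that a given game has a linear equilibrium. The converse in Theorem~\ref{thm:finite} uses time-varying costs and noise, while Theorems~\ref{thm:steady} and~\ref{thm:generic} stay within the time-invariant model of~\cite{VA}. In Theorem~\ref{thm:generic}(b) the costs depend on $Q$. We have not determined whether the bound falls further when the costs are generic too.

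\section{Conclusion}

In linear equilibria of dynamic LQG games, revealing more than $2r$ dimensions at one stage requires concealment at the next. This gives an exact description of the possible rank sequences, and it limits steady state revelation to half of the type plus $r$ dimensions. For stable dynamics and generic noise, the symmetry required by incentive compatibility lowers the steady state limit to order $\sqrt{rn}$.

\appendix

\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

Write the terms of $V^1_{t+1}$ that contain player~1's type as
\[
x_{t+1}^{1\top}\big(\Lambda x^1_{t+1}-2N_{t+1}\hx^1_{t+1}+2N^\circ\hx^2_{t+1}\big),
\]
with $\Lambda$ symmetric. This defines $N_{t+1}$.

At stage $t$, set $\hx^2_t=0$ and write $x,\hx,u,y$ for $x^1_t,\hx^1_t,u^1_t,y^1_t$. The expected joint action is $\bar u=(u,M^2_t\hx_t)$. By~\eqref{eq:mean}, the vectors $x^1_{t+1}$, $\hx^1_{t+1}$ and $\hx^2_{t+1}$ have means $A_tx+B^1_t\bar u$, $A_ty+B^1_t\bar u$ and $B^2_t\bar u$. Their joint covariance does not depend on $(u,x,\hx)$. Therefore
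\begin{equation}\label{eq:J}
J^1_t=q(x)+2x^\top(\bar C\bar u-K_ty)+\phi(u,\hx),
\end{equation}
where $q$ and $\phi$ are quadratic and
\[
\bar C=C_t+A_t^\top(\Lambda-N_{t+1})B^1_t+A_t^\top N^\circ B^2_t .
\]
The rows of $\bar C$ are combinations of the rows of $C_t$, $B^1_t$ and $B^2_t$. So $\cC_t:=\ran\bar C$ has dimension at most $r$, and it equals $\ran C_t$ in an uncontrolled game.

Let $2H\succ0$ be the Hessian of $J^1_t$ in $u$, and let $\bar C_1$ consist of the columns of $\bar C$ that multiply $u$. The coefficient of $x$ in the first-order condition gives $L_t^\top H=K_tG_t-\bar C_1$. Hence
\[
D_t:=L_t^\top HL_t=K_t\Pi_t-\bar C_1L_t .
\]
This matrix is positive semidefinite with range $\cL_t$, and it satisfies the first congruence.

By the envelope theorem, $\nabla_xV^1_t=\nabla q(x)+2(\bar C\bar u-K_ty)$ at the equilibrium action. At that action, $y=\Pi_tx+(I-\Pi_t)\hx$. Comparing the coefficients of $\hx$ gives the second congruence. The same computation applies to a steady state.\qed

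\section{Proof of Lemma~\ref{lem:suf}}\label{app:suf}

Take $m_1=m_2=n$ and $B^i_t=0$, and write $u=u^1_t$, $v=u^2_t$, $x=x^1_t$. Let player~2's type be scalar white noise, and give her the positive definite cost $|v-x|^2+|u|^2+|x|^2+|x^2_t|^2$. With $L^2_t=0$, her action affects no future state or estimate. Her unique best response is thus $v=\hx^1_t$.

Prescribe $u=\Pi_tx$ for player~1, so that her revealed subspace is $\cL_t$. Since $\Sigma_t\Pi_t^\top=\Pi_t\Sigma_t\Pi_t^\top$, the gain $G=G_t$ is the orthogonal projection onto $\ran\Pi_t$. Define
\[
y(u,v)=Gu+(I-\Pi_t)v,\qquad H=GD_tG+I-G .
\]
Then $y^1_t=y(u,\hx^1_t)$. Because $\ker D_t=\ker\Pi_t$, we have $H\succ0$ and $D_t\Pi_t=D_t$. In the finite horizon case $A_T$ is irrelevant, and we take it to be zero in the next formula. Let
\begin{align*}
R^1_t={}&u^\top Hu+\epsilon\big(v^\top\Sigma_t^{-1}v-y(u,v)^\top A_t^\top\Sigma_{t+1}^{-1}A_t\,y(u,v)\big)\\
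&+2x^\top\big[(K_t\Pi_t-D_t)Gu+(K_t(I-\Pi_t)-N_t)v\big]+\lambda(|x|^2+|x^2_t|^2).
\end{align*}
By~\eqref{eq:key}, $\ran C_t\subseteq\cC_t$.

At $u=0$, the coefficient of $\epsilon$ is $v^\top(\Sigma_t^{-1}-\tA_t^\top\Sigma_{t+1}^{-1}\tA_t)v$. This form is positive definite, by Schur complements, because $\Sigma_{t+1}\succ\tA_t\Sigma_t\tA_t^\top$. So the first line is positive definite in $(u,v)$ for small $\epsilon>0$, and then $R^1_t$ is positive definite for large $\lambda$. We use the same $\epsilon$ and $\lambda$ at all stages.

We claim that, up to a function of $x$ alone and a function of $\hx^2_t$ alone,
\[
V^1_t=-2x^\top N_t\hx^1_t+\epsilon\,\hx_t^{1\top}\Sigma_t^{-1}\hx^1_t .
\]
Suppose that $t=T$, or that the claim holds at $t+1$. Substituting $v=\hx^1_t$ and using $\Pi_tG=G$, we obtain, up to terms of the same kind,
\[
J^1_t=u^\top Hu-2x^\top D_tGu-2x^\top N_t\hx^1_t+\epsilon\,\hx_t^{1\top}\Sigma_t^{-1}\hx^1_t .
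\]
Since $H\Pi_t=GD_t$, the unique minimizer is $u=\Pi_tx$, and the claim follows at $t$.

In steady state, the same identity shows that the displayed part of $V^1$ is a fixed point. The rest of $V^1$, and all of $V^2$, are determined by Lyapunov equations, which are solvable because $A$ is stable.\qed

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

Let the columns of $U\in\R^{n\times r}$ be a basis of $\cC$. To each point of $\cE_k$ attach
\[
F=N-K+D,\qquad \cY=\ran\Pi,\qquad
\Gamma=\{(y,z)\in\cY\times\R^r:(K-D)y=Uz\}.
\]
By~\eqref{eq:key}, $\ran F\subseteq\cC$, and $\Gamma$ is a $k$-dimensional subspace of $\R^{n+r}$ that projects isomorphically onto $\cY$. We count the pairs $(F,\Gamma)$ and then the points above each pair.

\emph{(a) $\Gamma$ is isotropic for a form determined by $F$.} We have
\[
(N-N^\top)-A^\top(N-N^\top)A=F-F^\top .
\]
Since $A$ is stable, $F$ determines $N-N^\top$. It therefore determines $K-K^\top$ and the alternating form
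\[
\omega\big((y,z),(\tilde y,\tilde z)\big)=y^\top(K-K^\top)\tilde y-y^\top U\tilde z+\tilde y^\top Uz
\]
on $\R^{n+r}$. Substituting $Uz=(K-D)y$ and $U\tilde z=(K-D)\tilde y$, and using $D=D^\top$, shows that $\omega$ vanishes on $\Gamma\times\Gamma$.

\emph{(b) The subspace $\Gamma_0=\Gamma\cap\ker\omega$ has dimension $h\le r$.} If $(y,z)\in\Gamma_0$, then $(K-K^\top)y=Uz=(K-D)y$, so $K^\top y=Dy$. As $D$ is injective on $\cY$, the range of $K^\top$ meets $\cL=\ker(I-\Pi)^\top$ in dimension at least $h$. Thus $\rank K(I-\Pi)\le\rank K-h$. By~\eqref{eq:key},
\[
\rank K\le\rank N\le r+\rank K-h .
\]

\emph{(c) Counting the pairs.} Fix $F$ and a subspace $\Gamma$ that occurs with it. The $k$-dimensional subspaces near $\Gamma$ are the graphs of linear maps $\xi$ from $\Gamma$ to a fixed complement, and they form a manifold of dimension $k(n+r-k)$. Restricting $\omega$ to the graph of $\xi$ gives an alternating form on $\Gamma$. The derivative of this assignment at zero sends $\xi$ to
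\[
(\gamma,\tilde\gamma)\mapsto\omega(\xi\gamma,\tilde\gamma)-\omega(\xi\tilde\gamma,\gamma).
\]
Since $\Gamma$ is isotropic, the functionals $\omega(w,\cdot)|_\Gamma$ with $w$ in the complement are exactly those that vanish on $\Gamma_0$. So the image of the derivative consists of all alternating forms that vanish on $\Gamma_0\times\Gamma_0$. Its dimension is $\binom k2-\binom h2\ge\binom k2-\binom r2$. By the implicit function theorem, the isotropic subspaces near $\Gamma$ lie in a submanifold of at least this codimension. The matrix $F$ has $nr$ parameters, so the set of pairs $(F,\Gamma)$ has dimension at most
\begin{equation}\label{eq:pairs}
nr+k(n+r-k)-\binom k2+\binom r2 .
\end{equation}

\emph{(d) Each pair comes from finitely many $(N,D)$.} The pair $(F,\Gamma)$ determines $\cY$ and $N-N^\top$. It also determines $N$ on $\cY$, because $Ny=Fy+Uz$ for $(y,z)\in\Gamma$. Consider a $C^1$ arc of matrices $(N,D)$ that occur with this pair, parametrized by an open interval. Along it, $\dot N$ is symmetric and $\dot N\Pi=0$. Hence
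\[
\dot N=(I-\Pi)^\top\dot N(I-\Pi).
\]
At any point of the arc and for any $w\in\ker D=\ker\Pi$, the nonnegative function $w^\top Dw$ is at its minimum, so $w^\top\dot Dw=0$. By polarization, $(I-\Pi)^\top\dot D(I-\Pi)=0$. Since $F$ is constant, $\dot N=A^\top\dot NA-\dot D$. These three identities give
\[
\dot N=\tA^\top\dot N\tA .
\]
The matrix $\tA$ is stable by the Lyapunov inequality~\eqref{eq:Q}. So $\dot N=0$, and then $\dot D=0$. The semialgebraic set of such $(N,D)$ contains no nonconstant arc, and is therefore finite.

\emph{(e) Counting the covariances.} Given $D$ and $\cY$, the requirement $\Sigma\cL=\cY$ imposes $k(n-k)$ independent linear conditions on the symmetric matrix $\Sigma$. Adding $\binom{n+1}2-k(n-k)$ to~\eqref{eq:pairs} gives
\[
\dim\cE_k\le\binom{n+1}2+r(n+k)-\binom k2+\binom r2
=\binom{n+1}2+r(n+r)-\binom{k-r}2 .
\]
This is the stated bound.\qed

\begin{thebibliography}{99}

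\bibitem{GNLB} A.~Gupta, A.~Nayyar, C.~Langbort, and T.~Ba\c{s}ar, ``Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~5, pp.~3228--3260, 2014.

\bibitem{VA} D.~Vasal and A.~Anastasopoulos, ``Signaling equilibria for dynamic LQG games with asymmetric information,'' arXiv:1606.04960, 2016.

\bibitem{HA} N.~Heydaribeni and A.~Anastasopoulos, ``Linear equilibria for dynamic LQG games with asymmetric information and dependent types,'' arXiv:1909.04834, 2019.

\bibitem{Ta} W.~Tamura, ``A theory of multidimensional information disclosure,'' working paper, SSRN 1987877, 2014.

\bibitem{MVL} H.~Munif, V.~S. Varma, and S.~Lasaulce, ``Strategic Gaussian signaling under linear sensitivity mismatch,'' arXiv:2602.19292, 2026.

\bibitem{SAB} M.~O. Sayin, E.~Akyol, and T.~Ba\c{s}ar, ``Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems,'' arXiv:1609.09448, 2016.

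\bibitem{SYG} S.~Sar{\i}ta\c{s}, S.~Y\"uksel, and S.~Gezici, ``Quadratic multi-dimensional signaling games and affine equilibria,'' arXiv:1503.04360, 2015.

\bibitem{KGY} E.~Kaz{\i}kl{\i}, S.~Gezici, and S.~Y\"uksel, ``Signaling games in multiple dimensions: Geometric properties of equilibrium solutions,'' \emph{Automatica}, vol.~156, 111180, 2023.

\bibitem{LR} E.~Lipnowski and D.~Ravid, ``Communicating about endogenous issues,'' arXiv:2609.00380, 2026.

\bibitem{Ro} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econom.}, vol.~16, pp.~191--200, 1987.

\bibitem{PST} A.~Pavan, I.~Segal, and J.~Toikka, ``Dynamic mechanism design: A Myersonian approach,'' \emph{Econometrica}, vol.~82, pp.~601--653, 2014.

\bibitem{JM} P.~Jehiel and B.~Moldovanu, ``Efficient design with interdependent valuations,'' \emph{Econometrica}, vol.~69, pp.~1237--1259, 2001.

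\bibitem{HZZ} Y.~Huang, T.~Zhang, and Q.~Zhu, ``The inverse problem of linear-quadratic differential games: When is a control strategies profile Nash?'' arXiv:2207.05303, 2022.

\bibitem{AB} D.~Austen-Smith and J.~S. Banks, ``Cheap talk and burned money,'' \emph{J. Econom. Theory}, vol.~91, pp.~1--16, 2000.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\end{thebibliography}

\end{document}
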